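# Sampling from the Reachable Set of a Linear System Without Knowing the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random controls tend to cover a reachable set unevenly, and recent methods correct this by optimizing the law of the controls for the system at hand. We ask whether one law, fixed before the system is revealed, can work instead. We settle this for controllable linear time-invariant systems with $d\ge2$ states, $m$ inputs confined to a box, a single initial state and a fixed horizon. One law gives every such system a terminal density of at least $c\,\delta^{m(d-1)/2-1}$, where $\delta$ is the distance to the boundary of the reachable set and $c>0$ depends on the system. No law improves this profile. Hence a law whose terminal distribution always dominates a multiple of the uniform measure exists exactly when $m(d-1)\le2$. For one input, this means $d\le3$. We also determine which moments of the importance weights can be finite, and the optimal covering rate up to a logarithm. For the class of analytic nonlinear systems, no dominating law exists in any dimension.

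## I. Introduction

A reachable set is often explored by drawing controls at random and recording the terminal states. Probabilistic guarantees such as those of [3] then refer to the terminal distribution, and say little about regions it rarely visits. Elamvazhuthi and Shivakumar [1] showed on several examples that common random controls miss much of the reachable set. They proposed an optimal transport problem whose solution is a law on controls with uniform terminal distribution. That law is computed from the dynamics and must be recomputed when they change.

This leaves a basic question. Is poor coverage caused by a poor choice of random controls, or is it unavoidable when the law ignores the dynamics? Exact uniformity is rarely needed. If the terminal distribution dominates $c$ times the uniform measure, then every region is hit with probability at least $c$ times its relative volume. We ask for a single law with this property for all systems in a class.

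To our knowledge, this question has not been studied. The C-Uniform sampler [6] is computed from the model, and [2, Ch. 4] discusses random laws alongside the transport method. The error bounds of [4] assume a lower bound on the sampling probabilities. So do the recent bounds of [5], which give order $\epsilon^{-d}$ samples, up to logarithms, for uncontrolled flows. Results on densities of randomly switched systems [7], [8] concern a prescribed switching mechanism. Finite families of controls for parametric systems are studied in [9], [10], with the aim of reaching a given target or nearly minimizing a cost.

Our construction uses Pawłucki's smooth triangulations [11], deformation onto the skeleton of a grid as in Federer and Fleming [12], and Glaeser's inequality [13]. Its square-root scale is familiar from the approximation of convex bodies [14]. The converse uses the classical quadratic growth at bang-bang controls with simple switchings; see [15].

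### Contribution

Throughout, the inputs lie in a box and the initial state and horizon are fixed. Items 1–3 concern controllable linear time-invariant systems with $d\ge2$. We write $q=m(d-1)$.

1. **A law for all systems:** One law has terminal density at least $c\,\delta^{q/2-1}$ on every reachable set. The constant is uniform over bounded sets of systems.
2. **Optimality:** Every law fails to improve this profile for almost every system in an open set of stable systems.
3. **Sharp thresholds:** One law can dominate a multiple of every uniform measure exactly when $q\le2$. It can give importance weights of finite variance exactly when $q\le3$. The best covering radius of $N$ system-independent controls is $N^{-1/\kappa}$ up to a logarithm, where $\kappa=\max\{d,(m+2)(d-1)/2\}$.
4. **Nonlinear systems:** No law gives a fixed power-law lower bound for all analytic control-affine systems. For $C^2$ systems of linear growth, Poisson switching does dominate a multiple of Lebesgue measure on the states reached by bang-bang controls with at most $d+1$ switchings.

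## Notation

We write $\lambda$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, $d_H$ for Hausdorff distance and $F_\#\nu$ for a pushforward. The closed unit ball of $\mathbb R^d$ is $\mathbb B$, and its boundary is $S^{d-1}$. Inequalities between measures are meant on all Borel sets. The positive constants $c,C$ may change from line to line.

We use the following form of Brouwer's theorem: a continuous map $G:\mathbb B\to\mathbb R^d$ with $p\cdot G(p)>0$ on $S^{d-1}$ has a zero.

## II. Problem Formulation and Solution

Consider the control system
$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x).\tag{1}$$

**Assumption 1.** The vector fields are $C^1$ with linear growth. The initial state is a single point, the horizon $T>0$ is fixed, and $u(t)\in U=[-1,1]^m$.

Let $\mathcal U$ be the set of admissible controls with the weak $L^2$ topology. A *law* is a Borel probability measure $\mathbb P$ on $\mathcal U$. A system $\Sigma$ has an end-point map $E_\Sigma$, a reachable set $R_\Sigma=E_\Sigma(\mathcal U)$ and a terminal distribution $\mu_\Sigma=(E_\Sigma)_\#\mathbb P$. When $\lambda(R_\Sigma)>0$, let $m_\Sigma$ be the uniform probability measure on $R_\Sigma$.

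**Problem 1.** Given a class of systems, find one law such that every $\Sigma$ in the class satisfies $\mu_\Sigma\ge c_\Sigma m_\Sigma$ for some $c_\Sigma>0$. We call such a law *universal*.

Our main class consists of the controllable systems $\dot x=Ax+Bu$ with given $d\ge2$ and $m\ge1$. Write $\Sigma=(A,B)$, and let $b_i$ be the columns of $B$. The initial state only translates $R_\Sigma$, so we take it to be $0$. For linear systems we also read all controls backward in time, so that
$$E_\Sigma(u)=\int_0^Te^{tA}Bu(t)\,dt .$$
Then $R_\Sigma$ is a convex body with $0$ in its interior.

For $p\in S^{d-1}$, define the switching functions $\phi_i(t)=p\cdot e^{tA}b_i$ and the extremal control $u_{\Sigma,p}=(\operatorname{sgn}\phi_i)_i$. The support function $h_\Sigma$ of $R_\Sigma$ satisfies
$$h_\Sigma(p)-p\cdot E_\Sigma(u)=\sum_i\int_0^T|\phi_i|\,|u_i-\operatorname{sgn}\phi_i|\,dt .\tag{2}$$
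The *depth* of $y\in R_\Sigma$ is
$$\delta_\Sigma(y)=\operatorname{dist}(y,\partial R_\Sigma)=\min_{|p|=1}\big(h_\Sigma(p)-p\cdot y\big).\tag{3}$$
We call $\Sigma$ *normal* if every pair $(A,b_i)$ is controllable. Finally, set
$$q=m(d-1),\qquad n=d-1+q,\qquad \gamma=\frac q2-1=\frac{n-d-1}{2}.$$

The following heuristic explains these numbers. The extremal controls of one system form a family of dimension $d-1$, while those of all systems form a family of dimension $n$. The remaining $q$ directions move the end point inward quadratically. The image of Lebesgue measure on $\mathbb R^q$ under $\xi\mapsto|\xi|^2$ has density proportional to $s^\gamma$. The main difficulty is to obtain this bound everywhere, including where switchings merge or disappear.

## Construction of the Law

For $L\in\mathbb N$, let $\mathcal S_L$ be the set of controllable systems with $\|A\|,\|B\|\le L$. The next proposition, proved in Appendix A, gives one smooth family of controls that serves all of them.

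**Proposition II.1.** There are an $n$-dimensional simplicial complex $X$, made of faces of the standard simplex in some $\mathbb R^V$, a continuous map $\iota:X\to\mathcal U$, and a constant $\Lambda>0$ with the following properties. For $\Sigma\in\mathcal S_L$, put $F=E_\Sigma\circ\iota$.

(a) On each closed simplex, $F$ extends to a $C^1$ map from the whole affine hull of that simplex into $R_\Sigma$. The derivative of the extension is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

(b) If $\Sigma$ is normal, there is a continuous $\sigma:\mathbb B\to X$ with $p\cdot F(\sigma(p))=h_\Sigma(p)$ for all $p\in S^{d-1}$.

Summing over the simplices $\Delta$ of $X$, define
$$\nu=\sum_{\dim\Delta\ge d}\mathcal H^{\dim\Delta}|_\Delta,\qquad \mathbb P_L=\frac{\iota_\#\nu}{\nu(X)},\qquad \mathbb P_*=\sum_{L\ge1}2^{-L}\,\mathbb P_L .$$
The law $\mathbb P_*$ depends only on $d$, $m$ and $T$.

## III. Main Results

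Assumption 1 is in force throughout. We begin with the lower bound on the terminal density.

**Theorem III.1.** Let $d\ge2$ and $m\ge1$. For every $L$ there is $c>0$ such that, for all $\Sigma\in\mathcal S_L$ and all Borel sets $Y\subset R_\Sigma$,
$$(E_\Sigma)_\#\mathbb P_*(Y)\ \ge\ c\int_Y\delta_\Sigma(y)^{\gamma}\,dy .\tag{4}$$

*Proof.* It suffices to treat $\mathbb P_L$. All constants are uniform over $\mathcal S_L$. In Steps 1–3, assume that $\Sigma$ is normal.

*Step 1: two estimates.* For $|p|=1$, the function $\ell_p=h_\Sigma(p)-p\cdot F$ is nonnegative on the affine hull of each simplex, and its gradient is $\Lambda$-Lipschitz there. Evaluating it at $x-\nabla\ell_p(x)/\Lambda$ gives Glaeser's inequality
$$|\nabla\ell_p(x)|^2\le2\Lambda\,\ell_p(x).$$
In particular, if $x$ and $x'$ lie in one simplex and $\ell_p(x)=0$, then
$$\ell_p(x')\le\tfrac12\Lambda|x-x'|^2.\tag{5}$$

Next let $x$ be arbitrary, and let $p$ attain the minimum in (3) at $y=F(x)$. Apply Hadamard's determinant inequality in an orthonormal basis that starts with $p$. The Jacobian of $F$ along any $d$-plane in the simplex then satisfies
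$$JF(x)\le C\sqrt{\delta_\Sigma(F(x))}.\tag{6}$$

*Step 2: a $d$-dimensional skeleton reaches all points of a given depth.* Fix $s>0$ and a nonempty Borel set $Y\subset\{y\in R_\Sigma:s<\delta_\Sigma(y)\le2s\}$. Put $\eta=\sqrt{s/(\Lambda V)}$, which is bounded above because $R_\Sigma$ is.

For $\xi\in[0,\eta]^V$, the hyperplanes $x_v\in\xi_v+\eta\mathbb Z$, $1\le v\le V$, cut $X$ into a finite complex of convex cells of diameter at most $\eta\sqrt V$. Let $X_\xi$ be the union of its cells of dimension at most $d$.

There is a continuous $\sigma':\mathbb B\to X_\xi$ such that $\sigma'(z)$ always lies in the smallest closed cell containing $\sigma(z)$. To obtain it, take a simplicial approximation of $\sigma$ in a triangulation that refines the cells. This map is Lipschitz, so it misses an interior point of every cell of dimension greater than $d$. Project radially from such points, starting with the highest dimension. Each projection keeps the map Lipschitz and keeps points in their closed cells.

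By (5), $\ell_p(\sigma'(p))\le s/2$ for $|p|=1$. So for $y\in Y$,
$$p\cdot\big(F(\sigma'(p))-y\big)=\big(h_\Sigma(p)-p\cdot y\big)-\ell_p(\sigma'(p))>0 .$$
Brouwer's theorem gives $Y\subset F(X_\xi)$. By the area formula and (6),
$$\lambda(Y)\le C\sqrt s\;\mathcal H^d\big(X_\xi\cap F^{-1}(Y)\big).\tag{7}$$

*Step 3: averaging the grid.* Let $\Delta$ be a simplex of dimension $d+k$. A point of $X_\xi$ in the relative interior of $\Delta$ has at least $k$ of the barycentric coordinates of $\Delta$ at grid values. Any $k$ of these coordinates define an affine map of rank $k$ on $\Delta$.

By Fubini's theorem, the corresponding slices of a Borel set $Z\subset\Delta$ have total $\mathcal H^d$-measure at most $C\eta^{-k}\mathcal H^{d+k}(Z)$ on average over $\xi$. Since $k\le n-d$, averaging (7) yields
$$\lambda(Y)\le C\sqrt s\,\eta^{d-n}\,\nu(F^{-1}(Y))\le Cs^{-\gamma}\,\nu(F^{-1}(Y)).$$
Summing over dyadic values of $s$ proves (4) for normal systems.

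*Step 4: general systems.* Normal systems are dense in $\mathcal S_L$. If $\Sigma_j\to\Sigma$, then $E_{\Sigma_j}\to E_\Sigma$ uniformly on $\mathcal U$, and the minima in (3) converge uniformly. Test (4) for normal $\Sigma_j$ against a nonnegative continuous function with compact support in the interior of $R_\Sigma$, and pass to the limit. Since $\lambda(\partial R_\Sigma)=0$, this proves (4) for $\Sigma$. ∎

The converse needs a system at which all $n$ parameters show up in the switching times. Appendix B provides one.

**Proposition III.2.** There are a controllable system $\Sigma_*$ with Hurwitz matrix $A_*$ and a vector $p_*\in S^{d-1}$ such that:

(a) the zeros of each $\phi_i$ in $[0,T]$ are simple and lie in $(0,T)$;

(b) the map sending $(\Sigma,p)$ to the list $(\tau_{ij})$ of these zeros has rank $n$ at $(\Sigma_*,p_*)$;

(c) for $\Sigma=\Sigma_*$, the map $x_\Sigma(p)=E_\Sigma(u_{\Sigma,p})$ is an immersion of $S^{d-1}$ at $p_*$.

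**Theorem III.3.** Let $d\ge2$ and $m\ge1$. There are a nonempty bounded open set $O$ of controllable systems with $A$ Hurwitz, nonempty relatively open sets $\Gamma_\Sigma\subset\partial R_\Sigma$ for $\Sigma\in O$, and a constant $C$ with the following property. Put
$$\Gamma_\Sigma^s=\{y\in R_\Sigma:\operatorname{dist}(y,\Gamma_\Sigma)\le s\}.$$
Then, for every law and every $s>0$,
$$\int_O\mu_\Sigma(\Gamma_\Sigma^s)\,d\Sigma\le Cs^{q/2}.\tag{8}$$

*Proof.* Choose a small ball $O$ around $\Sigma_*$ and a small open spherical cap $P$ around $p_*$. By Proposition III.2, we can arrange the following on a neighborhood of the closure of $O\times P$:

- some $n$ of the $\tau_{ij}$ are part of a smooth coordinate system;
- for each $i$, the $\tau_{ij}$ stay in disjoint intervals, and $|\phi_i(t)|\ge c\min_j|t-\tau_{ij}|$ on $[0,T]$;
- the maps $x_\Sigma$ are uniformly Lipschitz immersions.

Let $P'$ be a smaller concentric cap and set $\Gamma_\Sigma=x_\Sigma(P')$. This set is open in $\partial R_\Sigma$ by invariance of domain. It suffices to prove (8) for small $s$.

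Fix $u\in\mathcal U$ and define
$$Z_u(s)=\{(\Sigma,p)\in O\times P:\ h_\Sigma(p)-p\cdot E_\Sigma(u)\le s\}.$$
For a pair in this set, split $[0,T]$ into the $\sqrt s$-neighborhood of the zeros of $\phi_i$ and its complement. Equation (2) gives
$$\|u-u_{\Sigma,p}\|_{L^1}\le C\sqrt s+\frac{s}{c\sqrt s}\le C\sqrt s .$$
The $L^1$ distance between two of these extremal controls is $2\sum|\tau_{ij}-\tau'_{ij}|$. So the switching times vary by at most $C\sqrt s$ on $Z_u(s)$, and
$$\operatorname{vol}Z_u(s)\le Cs^{n/2}.\tag{9}$$

Now suppose that $E_\Sigma(u)\in\Gamma_\Sigma^s$. Choose $p_0\in P'$ with $|E_\Sigma(u)-x_\Sigma(p_0)|\le2s$. If $|p-p_0|\le\sqrt s$, then $p\in P$. Since $x_\Sigma(p_0)$ maximizes $p_0\cdot y$ on $R_\Sigma$,
$$h_\Sigma(p)-p\cdot x_\Sigma(p_0)\le(p-p_0)\cdot\big(x_\Sigma(p)-x_\Sigma(p_0)\big)\le Cs .$$
Thus $(\Sigma,p)\in Z_u(Cs)$ for a set of $p$ of measure at least $cs^{(d-1)/2}$. By (9),
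$$\operatorname{vol}\{\Sigma\in O:E_\Sigma(u)\in\Gamma_\Sigma^s\}\le Cs^{(n-d+1)/2}=Cs^{q/2}.$$
The constant does not depend on $u$. Integrating over $u$ proves (8). ∎

Together, the two theorems solve Problem 1 and quantify the cost of ignoring the dynamics.

**Theorem III.4.** Consider all controllable linear systems with given $d\ge2$ and $m\ge1$.

(i) A universal law exists if and only if $q\le2$. More generally, let $w\ge0$ be Borel with $w(s)/s^\gamma\to\infty$ as $s\downarrow0$. Then no law satisfies $\mu_\Sigma\ge c_\Sigma\,w(\delta_\Sigma)\,m_\Sigma$, with $c_\Sigma>0$, for every $\Sigma$.

(ii) Let $1<r<\infty$. There is a law whose importance weight $W=dm_\Sigma/d\mu_\Sigma$ exists and lies in $L^r(\mu_\Sigma)$ for every $\Sigma$ if and only if $r(q-2)<q$. In particular, finite variance is possible if and only if $q\le3$.

(iii) Let $\kappa=\max\{d,\,d-1+q/2\}$. If $\mathcal L_N$ consists of $N$ independent samples from $\mathbb P_*$, then for every $\Sigma$, almost surely,
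$$d_H\big(E_\Sigma(\mathcal L_N),R_\Sigma\big)=O\big((\log N/N)^{1/\kappa}\big).$$
Conversely, for any sequence of sets $\mathcal L_N$ of $N$ controls and almost every $\Sigma\in O$,
$$\limsup_{N\to\infty}N^{1/\kappa}\,d_H\big(E_\Sigma(\mathcal L_N),R_\Sigma\big)>0 .$$

The existence claims in (i) and (ii) hold with $\mathbb P_*$. In the impossible cases, each law fails for almost every $\Sigma\in O$.

*Proof.* Constants may now depend on $\Sigma$. For $x\in\partial R_\Sigma$ and $0\le\rho\le1$, convexity shows that the depth of $(1-\rho)x$ is comparable to $\rho$. Take $x\in\Gamma_\Sigma$ and $\rho\in[cs,2cs]$ with $c$ small. For small $s$, these points form a subset of $\Gamma_\Sigma^s$ of volume at least $c's$, on which the depth is comparable to $s$.

Also, for any law, (8) and Fatou's lemma give
$$\liminf_{s\downarrow0}s^{-q/2}\mu_\Sigma(\Gamma_\Sigma^s)<\infty\quad\text{for almost every }\Sigma\in O.\tag{10}$$

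**(i)** If $q\le2$, then $\delta_\Sigma^\gamma$ is bounded below, so $\mathbb P_*$ is universal by (4). A lower bound with profile $w$ would give $\mu_\Sigma(\Gamma_\Sigma^s)/s^{\gamma+1}\to\infty$, contradicting (10). When $q>2$, this applies to $w=1$.

**(ii)** Under $\mathbb P_*$, (4) gives $W\le C\delta_\Sigma^{-\gamma}$. Therefore
$$\int W^r\,d\mu_\Sigma=\int W^{r-1}\,dm_\Sigma\le C\int_0^1\rho^{-\gamma(r-1)}\,d\rho ,$$
which is finite when $r(q-2)<q$.

Conversely, suppose that $W\in L^r(\mu_\Sigma)$ and that (10) holds at $\Sigma$. Hölder's inequality gives
$$cs\le m_\Sigma(\Gamma_\Sigma^s)\le\Big(\int_{\Gamma_\Sigma^s}W^{r-1}dm_\Sigma\Big)^{1/r}\mu_\Sigma(\Gamma_\Sigma^s)^{1-1/r}.$$
The first factor on the right tends to zero. Hence $s=o(s^{q(1-1/r)/2})$ along a sequence, which forces $r(q-2)<q$.

**(iii)** For $y\in R_\Sigma$ and small $\rho$, the set $(1-2\rho)y+\rho R_\Sigma$ lies within $C\rho$ of $y$. It has volume $c\rho^d$ and depth at least $c\rho$. Since $\kappa=d+\max\{\gamma,0\}$, (4) shows that every small $\epsilon$-ball centered in $R_\Sigma$ has probability at least $c\epsilon^\kappa$.

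A union bound over an $\epsilon$-net shows that $d_H>2\epsilon$ has probability at most $C\epsilon^{-d}e^{-cN\epsilon^\kappa}$. The Borel–Cantelli lemma proves the first claim.

If $\kappa=d$, the converse follows by comparing volumes. Otherwise fix $\beta>0$ and put $\epsilon_N=\beta N^{-1/\kappa}$. Let $M_N(\Sigma)$ count the controls in $\mathcal L_N$ whose end point lies in $\Gamma_\Sigma^{\epsilon_N}$. Applying (8) to the uniform law on $\mathcal L_N$ gives
$$\int_O\epsilon_N^{d-1}M_N(\Sigma)\,d\Sigma\le CN\epsilon_N^\kappa=C\beta^\kappa .$$
Let $O'\subset O$ be the set where the limit superior in (iii) vanishes. For $\Sigma\in O'$ and large $N$, the set $\Gamma_\Sigma$ is covered by $M_N(\Sigma)$ balls of radius $\epsilon_N$. Fatou's lemma then gives
$$\int_{O'}\mathcal H^{d-1}(\Gamma_\Sigma)\,d\Sigma\le C\beta^\kappa .$$
The integrand is positive and $\beta$ is arbitrary, so $O'$ is null. ∎

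*Remark.* When the system is known, steering to the points of a net gives covering radius of order $N^{-1/d}$. For linear systems with six states and three inputs, the sample exponent is thus $6$ with the model and $12.5$ without it.

We now turn to nonlinear systems, where the obstruction appears in every dimension.

**Proposition III.5.** Let $d,m\ge1$. For every law and every $k>0$, there is a system (1) with analytic vector fields of linear growth whose reachable set contains balls $B_j$ of radii $r_j\to0$ with $\mu_\Sigma(B_j)\le r_j^k$. In particular, no law is universal for the analytic systems whose reachable sets have positive volume.

*Proof.* Fix an integer $K>\max\{2k,d\}$. Let $\zeta$ range over a small cube around $(jT/(K+1))_{j=1}^K$. For small $\beta>0$, put $\psi(x)=\beta\prod_j\sin((x-\zeta_j)/T)$. Starting from the origin, consider the first $d$ of the equations
$$\dot x_1=1+u_1\psi(x_1),\qquad\dot x_2=u_1,\qquad\dot x_l=x_{l-1}\quad(l\ge3).$$
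Then $x_1$ stays in $[0,2T]$, where the only zeros of $\psi$ are the simple zeros $\zeta_j$.

Let $G(x)=\int_0^x(1+|\psi|)^{-1}$ and $x^*=G^{-1}$. The input $u_\zeta=\operatorname{sgn}\psi(x^*)$ produces $x_1=x^*$ and switches at $\tau_j=G(\zeta_j)$. The map $\zeta\mapsto\tau-\zeta$ has size and Lipschitz constant $O(\beta)$. Thus $\zeta\mapsto\tau$ is bi-Lipschitz, and the $\tau_j$ stay in disjoint intervals.

For any control,
$$t-G(x_1(t))=\int_0^t\frac{|\psi(x_1)|-u_1\psi(x_1)}{1+|\psi(x_1)|}\,dt'$$
is nonnegative and nondecreasing. If $|E(u)-E(u_\zeta)|\le s$, it is at most $s$. Then $|x_1-x^*|\le2s$ on $[0,T]$, and so
$$\int_0^T|\psi(x^*)|\,|u_1-u_\zeta|\,dt\le Cs .$$
By the argument for (9), for a fixed $u$ this happens on a set of $\zeta$ of volume at most $Cs^{K/2}$. By Fubini's theorem and Fatou's lemma, there is a $\zeta$ for which the $s$-ball around $E(u_\zeta)$ has probability $O(s^{K/2})$ along a sequence $s\to0$.

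It remains to find a reachable ball of radius $cs$ inside this ball. The components of $DE(u_\zeta)$ are integrals against a positive function times $\psi(x^*)$, and against $(T-t)^l/l!$ for $0\le l\le d-2$. These kernels are linearly independent, because the first is nonzero and has $K>d$ zeros. So $DE(u_\zeta)$ has a linear right inverse $\xi\mapsto v_\xi\in L^\infty$.

For a small $c_0$ and $|\xi|\le c_0$, the inputs $(1-\rho)u_\zeta+\rho v_\xi$ are admissible. Their end points are
$$E(u_\zeta)-\rho\,DE(u_\zeta)u_\zeta+\rho\xi+O(\rho^2).$$
By Brouwer's theorem, they cover a ball of radius $c_0\rho/2$ when $\rho$ is small. Take $\rho$ to be a small multiple of $s$, and use $K/2>k$. ∎

A positive statement survives when few switchings suffice. Let $\mathbb P_{\rm sw}$ be the law that resets $u$ to an independent, uniformly chosen vertex of $U$ at time $0$ and at each point of a Poisson process. Let $R^{(k)}$ be the set reached by vertex-valued controls with at most $k$ switchings.

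**Proposition III.6.** If the vector fields in (1) are $C^2$ with linear growth, then $E_\#\mathbb P_{\rm sw}\ge c\lambda$ on $R^{(d+1)}$ for some $c>0$.

*Proof.* For each sequence of $k+1$ vertices, the end point is a $C^2$ function $F$ on the simplex $\Delta=\{0\le\tau_1\le\dots\le\tau_k\le T\}$. The law assigns a positive constant density to each such simplex. The area formula with $k=d$ proves the claim on $R^{(d)}$.

Now let $k=d+1$, and let $Y\subset F(\Delta)\setminus R^{(d)}$ be Borel. Fibers over $Y$ avoid $\partial\Delta$. By Sard's theorem, almost every such fiber contains a closed regular curve.

This curve is an orbit of the vector field $Z$ of signed maximal minors of $DF$, and $|Z|=JF$. We bound its period from below, as in Yorke's theorem [16]. Let $\Lambda$ be a Lipschitz constant for $Z$, and let $x$ lie on the curve. In the open ball of radius $|Z(x)|/\Lambda$ around $x$, we have $Z\cdot Z(x)>0$ and $|Z|\le2|Z(x)|$. A closed orbit must therefore leave this ball, and so $\int d\mathcal H^1/|Z|\ge1/(2\Lambda)$ along it.

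The coarea formula gives $\mathcal H^{d+1}(F^{-1}(Y))\ge\lambda(Y)/(2\Lambda)$. There are finitely many vertex sequences, so the claim follows. ∎

## IV. Examples

The law $\mathbb P_*$ is defined through a triangulation. In the following two cases an explicit law suffices.

### A. Planar Linear Systems

Let $d=2$ and $m=1$. Take the square wave
$$u(t)=\rho\operatorname{sgn}\sin(\omega t+\vartheta),$$
with $\vartheta$ uniform on the circle. With probability $1/2$, set $\rho=1$ and let $\omega-\pi/T$ be exponentially distributed. Otherwise set $\omega=\pi/T$ and take $\rho$ uniform on $[0,1]$. This law is universal for controllable planar linear systems.

To see this, first suppose that $A$ has eigenvalues $\alpha\pm\mathrm i\omega_0$ with $\omega_0>\pi/T$. The extremal controls are the square waves of frequency $\omega_0$, with phase continuous in $p$. Lowering the frequency to $\pi/T$ and then the amplitude to zero contracts this loop. By Brouwer's theorem, the resulting end points cover $R_\Sigma$.

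In every other case, extremal controls switch at most once. They are then square waves of frequency $\pi/T$, and their multiples reach all of $R_\Sigma$.

In both cases, $R_\Sigma$ is a Lipschitz image of compact two-dimensional parameter sets on which the sampling density is bounded below. The area formula gives $\mu_\Sigma\ge c_\Sigma m_\Sigma$.

### B. Single-arm Robot

Consider the pendulum model used in [1],
$$\dot x_1=x_2,\qquad \dot x_2=-(g/l)\sin x_1-\beta x_2+u,$$
started from one point, with $T\le2\pi\sqrt{l/g}$. We show that $R_\Sigma=R^{(3)}$.

Given $y\in R_\Sigma$, apply $u=1$ until the last time $t_*$ at which $y$ can still be reached at time $T$. If $t_*<T$, the remaining control solves the problem of maximizing the departure time from this trajectory. The maximum principle gives an adjoint $p$, which is nonzero by the transversality condition for that time. Its switching function solves
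$$\ddot p_2-\beta\dot p_2+(g/l)\cos(x_1)\,p_2=0 .$$
By Sturm comparison, its zeros are at least $\pi\sqrt{l/g}$ apart, so at most two lie in $(t_*,T)$. Hence $y\in R^{(3)}$.

By Proposition III.6, the single law $\mathbb P_{\rm sw}$ dominates a multiple of Lebesgue measure on the reachable set of every such pendulum. This does not cover the longer horizon simulated in [1].

## V. Conclusion

For controllable linear systems with $d\ge2$, box inputs and a fixed initial state and horizon, the best terminal density guaranteed by a system-independent law has boundary exponent $m(d-1)/2-1$. When $m(d-1)\le2$, suitable random controls dominate a multiple of the uniform measure without using the model. When $m(d-1)>2$, any law that achieves this for all systems must depend on the system, as the transport law of [1] does.

The constants are not explicit and may deteriorate with the horizon and the size of the system matrices. The impossibility results concern controls chosen in advance, and do not restrict methods that adapt to observed trajectories.

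## Appendix

### A. Proof of Proposition II.1

Here *definable* refers to the o-minimal structure $\mathbb R_{\rm an}$, generated by semialgebraic sets and restricted analytic functions. We use the following case of the main theorem of [11].

> Let $\Theta$ be a compact definable set, $\tau$ a continuous definable map from $\Theta$ to a Euclidean space, and $\Theta_\alpha$ finitely many definable subsets of $\Theta$. Then there are a finite simplicial complex $\mathcal T$ and a homeomorphism $H:|\mathcal T|\to\Theta$ such that $\tau\circ H$ has a $C^2$ extension to a neighborhood of $|\mathcal T|$, and each $H^{-1}(\Theta_\alpha)$ is a union of open simplices.

*Step 1: parameters.* Write $A_0=A-(\operatorname{tr}A/d)I$. Its characteristic polynomial has the form $z^d+\sum_{k\le d-2}a_kz^k$, and $|a_k|\le L'$ on $\mathcal S_L$ for some $L'>0$. The set
$$\Theta=[-L',L']^{d-1}\times(S^{d-1})^m$$
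has dimension $n$. For $\theta=(a,v_1,\dots,v_m)\in\Theta$, let $\psi_i$ solve
$$\psi^{(d)}+\sum_{k\le d-2}a_k\psi^{(k)}=0,\qquad(\psi(0),\dots,\psi^{(d-1)}(0))=v_i .$$
Each $\psi_i$ is a nonzero entire function. Hence $u_\theta=(\operatorname{sgn}\psi_i)_i$ depends continuously on $\theta$ in $L^2$.

If $\Sigma\in\mathcal S_L$ is normal, then $p\cdot e^{tA_0}b_i$ solves this equation with nonzero initial data and has the sign of $\phi_i$. Normalizing the data gives a continuous map $\theta_\Sigma:S^{d-1}\to\Theta$ with $u_{\theta_\Sigma(p)}=u_{\Sigma,p}$.

*Step 2: switching times.* Fix $\theta_0$ and $i$. Choose a complex disc centered at $0$, of radius greater than $T$, with no zero of $\psi_i$ on its boundary. For $\theta$ near $\theta_0$, the zeros in the disc are the roots of a real monic polynomial of fixed degree $K_i$, whose coefficients are analytic in $\theta$.

Take the real parts of the roots, clip them to $[0,T]$, and order them as $\tau_{i1}\le\dots\le\tau_{iK_i}$. These are continuous semialgebraic functions of the coefficients. They are therefore continuous and definable on a small closed ball around $\theta_0$.

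Nonreal roots occur in conjugate pairs. So $\operatorname{sgn}\psi_i(t)=\pm\prod_j\operatorname{sgn}(t-\tau_{ij})$ almost everywhere on $[0,T]$, with a sign that is constant near $\theta_0$. With $\tau_{i0}=0$ and $\tau_{i,K_i+1}=T$,
$$E_\Sigma(u_\theta)=\sum_i\pm\sum_{j=0}^{K_i}(-1)^j\int_{\tau_{ij}}^{\tau_{i,j+1}}e^{tA}b_i\,dt .\tag{11}$$
This expression is smooth in the $\tau_{ij}$, with derivatives bounded uniformly over $\mathcal S_L$.

*Step 3: triangulation.* Cover $\Theta$ by finitely many closed relative balls $\Theta_\alpha$ such that Step 2 applies on the doubled balls. Extend each list of switching times to $\Theta$ with a continuous semialgebraic cutoff equal to $1$ on $\Theta_\alpha$. Let $\tau$ collect all the lists, and apply the theorem above.

The complex $\mathcal T$ has dimension $n$, and $H$ maps each closed simplex into one $\Theta_\alpha$. By (11), the map $F_0(x)=E_\Sigma(u_{H(x)})$ is $C^2$ on each closed simplex, with bounds uniform over $\mathcal S_L$.

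*Step 4: a cone.* Form $X$ by attaching to $\mathcal T$ the cone over its $(d-1)$-skeleton. Since $d\le n$, we have $\dim X=n$. Taking the apex as origin, assign the control $\rho^3u_{H(x)}$ to the cone point $z=\rho x$. Together with $x\mapsto u_{H(x)}$, this defines a continuous map $\iota_0:X\to\mathcal U$.

On a cone simplex, $\rho$ is linear in $z$ and the end point is $\rho^3F_0(z/\rho)$. This map is homogeneous of degree three, so its derivative is bounded and Lipschitz up to the apex.

By cellular approximation, $H^{-1}\circ\theta_\Sigma$ is homotopic to a map into the $(d-1)$-skeleton, which contracts in the cone. Thus it extends to a continuous map $\sigma_0:\mathbb B\to X$.

*Step 5: extension to affine hulls.* Realize $X$ in the standard simplex of $\mathbb R^V$, where $V$ is its number of vertices. Put
$$Q(x)=\big(x_v^2/|x|^2\big)_{v=1}^V .$$
On the hyperplane $\sum_vx_v=1$ we have $|x|\ge V^{-1/2}$, so $Q$ has bounded first and second derivatives there. It maps the affine hull of each face into that face, and restricts to a homeomorphism of $X$.

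Therefore $\iota=\iota_0\circ Q$ satisfies (a), and $\sigma=(Q|_X)^{-1}\circ\sigma_0$ satisfies (b). ∎

### B. Proof of Proposition III.2

Let $\omega=2\pi/T$. Choose a real matrix $A_*$ with eigenvalues
$$z_j=-1+\mathrm i(2j-d-1)\omega,\qquad j=1,\dots,d .$$
Take a cyclic vector $b$ and set $B_*=[b,\dots,b]$. The map $p\mapsto p\cdot e^{tA_*}b$ is an isomorphism onto the real exponential sums with these exponents. After rescaling $b$, we can therefore choose a unit vector $p_*$ with
$$\phi_i(t)=\sum_je^{z_jt}=e^{-t}\,\frac{\sin(d\omega t)}{\sin(\omega t)}\qquad\text{for all }i.$$
The zeros in $[0,T]$ are $t_k=kT/(2d)$ and $t_k+T/2$, for $1\le k\le d-1$. They are simple and interior, which proves (a).

Near $(\Sigma_*,p_*)$, write $\phi_i=\sum_jc_{ij}e^{z_jt}$. The data $(z,c)$ are symmetric under conjugation and range over a real space of dimension $d+md$. Every variation of these data is attained by fixing $p_*$ and the eigenvectors, and varying the eigenvalues and $B$.

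A variation $(\dot z,\dot c)$ leaves all switching times stationary exactly when
$$\sum_j(\dot c_{ij}+t\dot z_j)\,e^{2\mathrm i\omega t(j-1)}=0$$
for every $i$ and every zero $t$. At both $t_k$ and $t_k+T/2$, we have $e^{2\mathrm i\omega t}=e^{2\pi\mathrm ik/d}$.

Subtracting these two equations shows that $\sum_j\dot z_jw^{j-1}$ vanishes at every $d$-th root of unity other than $1$. The same then holds for $\sum_j\dot c_{ij}w^{j-1}$. So these polynomials are multiples of $1+w+\dots+w^{d-1}$. In other words, $\dot z_j$ and $\dot c_{ij}$ do not depend on $j$, and they are real by symmetry. The kernel has dimension $m+1$, and the rank is $d+md-(m+1)=n$. This proves (b).

Finally, put $g_{ij}=e^{\tau_{ij}A_*}b$. Differentiating the switching times with respect to $p$ gives
$$Dx_{\Sigma_*}(p_*)=2\sum_{i,j}\frac{g_{ij}\,g_{ij}^{\top}}{|\phi_i'(\tau_{ij})|}.$$
A vector $\dot p$ in its kernel satisfies $\dot p\cdot g_{ij}=0$ for all $i,j$. By the preceding calculation with $\dot z=0$, the function $\dot p\cdot e^{tA_*}b$ is a multiple of $\phi_1$. Since $b$ is cyclic, $\dot p$ is parallel to $p_*$. The derivative is therefore injective on the tangent space of the sphere, which proves (c). ∎
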